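# Support-Aware Flow Matching Risk Is Equivalent to Relative Entropy on Compact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study flow matching with geodesic paths, a uniform base and independent coupling on a compact connected symmetric space, such as a torus, a sphere or a product of rotation groups. We exhibit distributions whose velocity fields are arbitrarily close under the squared loss although their KL divergence is arbitrarily large. We then consider Bregman losses whose Hessian blows up like that of a logarithmic barrier at the boundary of the feasible velocities. For such a loss, weighted in time by $1/(1-t)$, we prove that the excess risk of the field of $\nu$ on data $\mu$ lies between two constant multiples of $\mathrm{KL}(\mu\|\nu)$. This holds for all probability measures, with non-explicit constants depending only on the manifold and the loss. The rate of blow-up is sharp. An arbitrary feasible field also determines a distribution whose KL error is bounded by a multiple of its excess risk, although this need not be the output of its ODE. The losses have a closed form on the examples above, and on the circle we obtain an exact identity.

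## 1 Introduction

Diffusion models with Gaussian noise are trained by regression, yet they are also likelihood methods. If a denoiser built for $\nu$ is applied to data from $\mu$, its excess squared error, integrated over noise levels, is $\mathrm{KL}(\mu\|\nu)$ (Verdú, 2010; see also Song et al., 2021). Riemannian flow matching (RFM; Chen and Lipman, 2024) replaces Gaussian noising by geodesic interpolation. This avoids heat kernels and simulation, but it also removes the reason to expect a link with likelihood. On a compact manifold, the conditional paths have compact support, and the learned velocity is no longer a score.

Ng, Batzolis and Girolami (2026) identify two desirable properties of an objective in this setting. A *compatible* objective is minimized by the marginal velocity. A *support-aware* objective comes from a likelihood that charges only feasible velocities. Their theory concerns the first property. For the second, they give a heuristic argument and report improved test likelihoods. This leaves open what support-awareness guarantees, and whether the likelihood of a velocity is related to the likelihood of the data.

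We answer both questions on compact connected symmetric spaces, with a uniform base and independent coupling. This class contains every manifold in their experiments.

- **Equivalence.** If the loss is a barrier for the feasible set, then its time-weighted excess risk and the KL divergence bound each other up to constants (Theorem 1). No density, smoothness or doubling assumption is placed on either distribution.
- **Arbitrary fields.** Every feasible field determines a distribution whose KL error is at most a constant times the excess risk, for all data at once (Corollary 2).
- **Sharpness.** The bound on KL fails for Bregman losses that are dominated by a barrier and blow up more slowly, under any locally bounded time weighting (Theorem 4). This includes RFM. It also includes the likelihood of Ng et al., whose support is larger than the feasible set by a factor $1/(1-t)$.
- **Objectives.** Restricting their likelihood to the feasible set makes Theorem 1 apply (Proposition 5). On the circle, one barrier gives an identity (Proposition 6).

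| Objective | Compatible? | Hessian at distance $s$ from the boundary | Excess risk bounds KL? |
|---|---|---|---|
| RFM | yes | bounded | no |
| Ng et al. | yes | bounded for each $t>0$ | no |
| Barrier losses | yes | of order $s^{-2}$ | yes, and conversely |

## 2 Preliminaries

**Geodesic paths.** Throughout, $M$ is a compact connected Riemannian symmetric space of dimension $d\ge1$. Let $x_0$ be uniform on $M$ and let $x_1\sim\mu$ be independent of it. Put
$$x_t=\exp_{x_0}(t\log_{x_0}x_1),\qquad u=\dot x_t=\frac{\log_{x_t}x_1}{1-t},\qquad u^\mu_t(x)=\mathbb E[u\mid x_t=x].$$
The marginal field $u^\mu$ carries the uniform distribution to $\mu$ through the continuity equation.

**Feasible velocities.** Let $K_x=\{w\in T_xM:\operatorname{dist}(x,\exp_xw)=|w|\}$. Isometries slide each geodesic along itself, so the velocities at $x$ of minimizing geodesics of unit duration form exactly $K_x$. Thus $u\in K_{x_t}$ at every time. On the unit sphere this reads $|u|\le\pi$. The endpoints that are possible given $x_t$ therefore fill only part of $M$ when $t>0$.

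The set $K=K_x$ is symmetric and invariant under isometries and parallel transport. It is also convex. Indeed, it is the isotropy orbit of the Dirichlet cell of a maximal flat torus (Sakai, 1977). That cell is convex and Weyl-invariant, and an isotropy orbit projects onto the convex hull of its Weyl orbit (Kostant, 1973). Hence $K$ consists of the vectors whose whole orbit projects into the cell.

Write $\|\cdot\|$ for the norm with unit ball $K$, and $K^\circ$ for the dual ball. For $v\in\operatorname{int}K$, define the local norm
$$\|c\|_v=\sup_{e\in K^\circ}\frac{|e(c)|}{1+e(v)}.$$
Then $\|c\|_v\le1$ exactly when $v\pm c\in K$, and $\frac12\|c\|\le\|c\|_v\le\|c\|/(1-\|v\|)$.

**Compatible objectives.** Let $\Phi=\Phi_{t,x}$ be smooth and strictly convex on $\operatorname{int}K_x$, and measurable in $(t,x)$. The loss $-\Phi(v)-d\Phi(v)(u-v)$ is compatible (Banerjee et al., 2005). With time weight $1/(1-t)$, the excess risk of a field $v$ is
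$$\mathcal E(\mu,v)=\int_0^1\mathbb E\,D_\Phi\big(u^\mu_t(x_t),v_t(x_t)\big)\,\frac{dt}{1-t},$$
where $D_\Phi(w,v)=\Phi(w)-\Phi(v)-d\Phi(v)(w-v)$. Any other weight can be absorbed into $\Phi$. Where the density of $x_t$ under $\nu$ vanishes, we extend $u^\nu$ measurably with values in $\operatorname{int}K$. The choice will not matter.

## 3 Support-awareness and relative entropy

### 3.1 A motivating example: RFM misses rare modes

Take $\mu_0,\mu_1$ with disjoint compact supports. Let $\mu=(1-\epsilon)\mu_0+\epsilon\mu_1$, and define $\nu$ likewise with $\epsilon'=\epsilon e^{-1/\epsilon^2}$. Then $\mathrm{KL}(\mu\|\nu)\to\infty$ as $\epsilon\to0$.

After some time $t_0<1$, the point $x_t$ identifies the component, so $u^\mu=u^\nu$. Before that time, $|u^\mu-u^\nu|\le2p\operatorname{diam}M$, where $p$ is the posterior probability of $\mu_1$ under $\mu$. Since $\mathbb Ep^2\le\mathbb Ep=\epsilon$, the excess risk of RFM is $O(\epsilon)$ under any time weight integrable on $[0,t_0]$.

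The missing mode does leave a trace. When the common mode is only just reachable from $x_t$, the field $u^\nu$ is extremely close to $\partial K$, and the rare mode holds $u^\mu$ further inside. A loss can detect this if it measures errors relative to the distance from $\partial K$.

### 3.2 The barrier condition

We call $\Phi$ a *barrier* if there is $b\ge1$ such that, for all $t,x,v,c$,
$$b^{-1}\|c\|_v^2\le\nabla^2\Phi_{t,x}(v)[c,c]\le b\|c\|_v^2.\tag{1}$$

**Theorem 1.** *Let $M$ be a compact connected symmetric space, with geodesic paths, uniform base and independent coupling. Let $\Phi$ be a barrier. There is $C=C(M,b)$ such that, for all probability measures $\mu,\nu$ on $M$,*
$$C^{-1}\,\mathrm{KL}(\mu\|\nu)\le\mathcal E(\mu,u^\nu)\le C\,\mathrm{KL}(\mu\|\nu).$$

Over any model class, the population minimizer of the flow matching risk therefore has KL error at most $C^2$ times that of the population maximum likelihood fit. This holds even under misspecification. A network need not output a field of the form $u^\nu$, but the following consequence covers that case.

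**Corollary 2.** *In the setting of Theorem 1, let $v$ be any measurable field with values in $\operatorname{int}K$. There is a probability measure $\nu_v$, depending only on $v$, with $\mathrm{KL}(\mu\|\nu_v)\le C\,\mathcal E(\mu,v)$ for every $\mu$. If $v=u^\nu$, then $\nu_v=\nu$.*

*Proof.* See Appendix B.1. ∎

By the triangle inequality, the squared Hellinger distance between any $\mu$ and $\nu$ is then at most $2C\{\mathcal E(\mu,v)+\mathcal E(\nu,v)\}$. In particular, $\nu$ may be the output of any sampler that uses $v$.

### 3.3 Reduction to a variance inequality

For a bounded function $h$, let $c_t(x)=\operatorname{Cov}(u,h(x_1)\mid x_t=x)$ and
$$\mathcal Q_\mu(h)=\int_0^1\mathbb E\,\|c_t(x_t)\|^2_{u^\mu_t(x_t)}\,\frac{dt}{1-t}.$$

**Theorem 3.** *In the setting of Theorem 1, there is $C=C(M)$ such that, for every probability measure $\mu$ and every bounded measurable $h$,*
$$C^{-1}\operatorname{Var}_\mu h\le\mathcal Q_\mu(h)\le C\operatorname{Var}_\mu h.$$

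*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* For $0<s<1$, put $\nu_s=(1-s)\mu+s\nu$ and $h_s=d(\nu-\mu)/d\nu_s$. This function is bounded and has mean zero. Integrating pointwise in $s$ gives
$$\mathrm{KL}(\mu\|\nu)=\int_0^1s\operatorname{Var}_{\nu_s}h_s\,ds.\tag{2}$$
Fix $(t,x)$. Let $P_s$ be the density of $x_t$ under $\nu_s$, and let $\theta_s=u^{\nu_s}_t(x)$. The derivative $c_s=\partial_s\theta_s$ is the conditional covariance of $u$ and $h_s$. If $P_0P_1=0$, then $c_s=0$. Otherwise $\theta_s=((1-s)P_0\theta_0+sP_1\theta_1)/P_s$, which gives $P_0(\theta_s-\theta_0)=sP_sc_s$. Hence
$$P_0D_\Phi(\theta_0,\theta_1)=\int_0^1s\,P_s\,\nabla^2\Phi(\theta_s)[c_s,c_s]\,ds.\tag{3}$$
Integrate over $(t,x)$ and apply (1), Theorem 3 and (2). This proves both bounds for the part of $\mathcal E$ where $P_1>0$. The remaining part is nonnegative. It vanishes if $\mu\ll\nu$, and otherwise $\mathrm{KL}(\mu\|\nu)=\infty$. ∎

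The lower bound in Theorem 3 is the main difficulty. We prove it one scale at a time, by contradiction. A limit of counterexamples has zero conditional covariance, and we show that this makes $h$ locally constant. Since $\mu$ is arbitrary, however, the limit may have regions of infinite mass next to regions of finite mass, as in Section 3.1. The barrier forces the constants on the two sides to agree.

### 3.4 Weaker barriers do not suffice

**Theorem 4.** *Keep the manifold and paths of Theorem 1. Suppose that:*

1. *the upper bound in (1) holds locally uniformly in $t\in[0,1)$;*
2. *$(1-\|v\|)^2|\nabla^2\Phi_{t,x}(v)|\to0$ as $\|v\|\to1$, uniformly in $x$ and locally uniformly in $t\in(0,1)$.*

*Then $\mathrm{KL}(\mu\|\nu)/\mathcal E(\mu,u^\nu)$ is unbounded, already over measures on two points.*

*Proof.* See Appendix B.2. ∎

Both conditions survive any locally bounded reweighting of $t\in[0,1)$. They hold for RFM, where $\Phi(v)=|v|^2$. Corollary 2 then fails as well, since it would force $\nu_{u^\nu}=\nu$.

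## 4 Method

**Likelihoods on the feasible set.** Following Ng et al., consider an exponential family $\gamma(u)e^{\langle\eta,u\rangle-A(\eta)}$ parametrized by its mean $v$. Its negative log-likelihood is the loss above with $\Phi=A^*$, up to a term free of $v$. The Hessian of $A^*$ is the inverse covariance.

**Proposition 5.** *Let $\gamma$ be positive and log-concave on the interior of a symmetric convex body $K$, and zero outside. Suppose $\gamma(\frac{u+u'}2)\ge c_0\gamma(u)$ for all interior $u,u'$. Then $A^*$ satisfies (1) for this body, with $b=b(d,c_0)$.*

*The likelihood of Ng et al. satisfies the hypotheses of Theorem 4. After restriction to $u\in K_x$, it gives a barrier.*

*Proof.* See Appendix B.3. ∎

**Closed-form losses.** Theorem 1 needs no partition function. On the circle, the unit sphere and $\mathrm{SO}(3)$ with the rotation-angle metric, $K$ is a ball of radius $\pi$. Put $G=\pi^2-|v|^2$ and $\Phi=-\log G$. The Hessian is $2|c|^2/G+4\langle v,c\rangle^2/G^2$, while $\|c\|_v\le1$ means $|c|^2+2|\langle v,c\rangle|\le G$. Thus $\Phi$ is a barrier, and the weighted loss is
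$$\frac1{1-t}\left[\log(\pi^2-|v|^2)-\frac{2\langle v,u-v\rangle}{\pi^2-|v|^2}\right].$$
On a product manifold, the local norm is the maximum over factors, so the sum of these losses is again a barrier loss.

**An identity on the circle.** Write $\mathrm{kl}$ for the KL divergence between Bernoulli distributions.

**Proposition 6.** *On $\mathbb R/2\pi\mathbb Z$, let $\Phi(v)=\frac v\pi\log\frac{\pi+v}{\pi-v}$. For all $\mu,\nu$,*
$$\mathrm{KL}(\mu\|\nu)=\mathcal E(\mu,u^\nu)+\mathbb E\,\mathrm{kl}\Big(\frac{\pi+u_0^\mu(x_0)}{2\pi},\frac{\pi+u_0^\nu(x_0)}{2\pi}\Big).$$

*Proof.* See Appendix B.4. ∎

## 5 Limitations

The constant in the lower bound comes from compactness, and we do not know how it grows with dimension. The measure $\nu_v$ comes from a minimax argument. We give no algorithm for sampling it, and it need not be the law produced by integrating a general field $v$. Our statements concern population risks, a uniform base and symmetric spaces. On other manifolds the feasible set need not be convex. We report no experiments.

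## 6 Related Work

Identities between relative entropy and mismatched estimation are known for Gaussian channels (Verdú, 2010) and Lévy channels (Jiao et al., 2017). Recent extensions are due to Aharoni and Pfister (2026) and Gorle and Weissman (2026). The Gaussian and Lévy identities rest on a Markov noising process, which the geodesic interpolant is not.

Eijkelboom et al. (2024) introduced the likelihood view of flow matching. On manifolds, Huang et al. (2022) give a variational bound for diffusions that requires simulation. Guan et al. (2026) bound the total variation error of the RFM sampler, assuming regularity of the true field and accuracy of the derivatives of the learned one. Our results use neither assumption, but do not concern that sampler.

Condition (1) is modelled on the Dikin ellipsoids of self-concordant barriers (Nesterov and Nemirovskii, 1994). For constant $\gamma$, the function $A^*$ is the entropic barrier of Bubeck and Eldan (2015). Proposition 6 uses a telegraph process with switching rate $1/(1-t)$, of the kind studied by Foong and van Kolck (1992). Duong et al. (2025) use telegraph processes for generative modelling.

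Theorem 3 is a Littlewood–Paley inequality. Related square functions appear in Fefferman et al. (1991) for doubling weights, in Tolsa (2001) and Martikainen and Mourgoglou (2014) under growth conditions, and in Villa (2019) for centres of mass. We borrow dyadic martingale decompositions from this literature. We also use renormalization (DiPerna and Lions, 1989; Ambrosio, 2004), through a commutator like that of Constantin et al. (1994). Corollary 2 adapts the minimax argument for redundancy and capacity (Haussler, 1997).

## 7 Conclusion

Compatibility determines the minimizer of a flow matching objective. In the setting studied here, the behaviour of the loss at the edge of the feasible set determines what a small excess risk means. A barrier on that set makes the excess risk equivalent to relative entropy.

## Appendix

**Organization of the appendix.** Sections A.1 and A.2 set up the geometry and two basic estimates. Sections A.3–A.5 prove the lower bound in Theorem 3, and Section A.6 proves the upper bound. Appendix B contains the remaining proofs.

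## A Proof of the variance inequality

### A.1 Notation and geometry

**Kernel and flux.** Put $r=1-t$, $z=(x,r)$ and $dz=dx\,dr$. For an endpoint $y$, let
$$\xi=\log_xy,\qquad u=\xi/r,\qquad N(x,y)=\|\xi\|.$$
Thus $N=1$ on the cut locus. If $j$ is the Jacobian of the exponential map, the density of $x_t$ given $x_1=y$ is
$$k_z(y)=\frac{j(u)}{\operatorname{vol}(M)\,r^d\,j(\xi)}\,\mathbf 1\{N(x,y)<r\}.$$
Balls and Lipschitz constants refer to $N$, which we show below is a metric. We call $B(x,r)$ the *window* of $z$.

For a measure $\tau$, write $\tau(f)=\int f\,d\tau$ and
$$P^\tau=\tau(k_z),\qquad J^\tau=\tau\big(k_z\,(\partial_r-u)\big).$$
The continuity equation says that the space-time field $J^\tau$ is divergence-free. For $e\in K_x^\circ$, put
$$\ell_e=dr-e,\qquad q_{z,e}=k_z\,(1+e(u))\ge0,$$
so that $\ell_e(J^\tau)=\tau(q_{z,e})$.

Given $\mu$ and $h$, write $\sigma=h\mu$, $P=P^\mu$ and $J=J^\mu=P(\partial_r-\theta)$. Let $H_e=\sigma(q_{z,e})/\mu(q_{z,e})$ and $H=H_0$, with $0/0=0$. Since $H_e-H=e(c)/(1+e(\theta))$,
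$$\|c\|_\theta=\sup_e|H_e-H|.\tag{4}$$
Put $\mathcal Q(\Omega)=\int_\Omega\|c\|_\theta^2P\,dz/r$.

**Curvature.** We use standard formulas for symmetric spaces (Helgason, 1978). The Jacobi operator is $R_\xi=R(\cdot,\xi)\xi=\pi^2L_\xi^*L_\xi$, where $L_\xi=\pi^{-1}\operatorname{ad}_\xi$ is linear in $\xi$. Let $\Lambda_1(\xi)\ge\dots\ge\Lambda_d(\xi)$ be its singular values. Then
$$j(\xi)=\prod_i\frac{\sin\pi\Lambda_i}{\pi\Lambda_i}\asymp\prod_i(1-\Lambda_i)\quad\text{on }K.$$
There are no conjugate points inside $K$, so $\Lambda_i(\xi)\le\|\xi\|$. By Weyl's inequality, each $\Lambda_i$ is 1-Lipschitz for $\|\cdot\|$. The product formula also shows that
$$r^dk_z(y)\text{ is bounded and nondecreasing in }r.\tag{5}$$

Off the cut locus, the derivative of $\xi$ in $x$ is
$$\nabla_w\xi=-\sqrt{R_\xi}\cot\sqrt{R_\xi}\;w=-w+Z\xi,\tag{6}$$
where $Z=R(\psi(R_\xi)w,\xi)$ and $\psi(s)=(1-\sqrt s\cot\sqrt s)/s$. The operator $Z$ lies in the isotropy algebra, so $e^{sZ}$ preserves $\|\cdot\|$ and each $\Lambda_i$. Hence $N(x,y)$ and $\Lambda_i(\xi)$ change at rate at most $\|\dot x\|$ off the cut locus. Since $N$ is continuous and maximal on the cut locus, it satisfies the triangle inequality. It is a geodesic metric. Moreover,
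$$\kappa_z(y)=\mathbf 1\{N(x,y)<r\}\prod_i(r-\Lambda_i(\xi))$$
is monotone:
$$\kappa_{(x',r')}\ge\kappa_{(x,r)}\quad\text{if }r+N(x,x')\le r'<1.\tag{7}$$

**Rescaling.** Let $M_\rho$ be $M$ with lengths, $N$ and $r$ divided by $\rho$, so that $r\le1/\rho$. This preserves $\mathcal Q$, and changes the formula for $k$ only by replacing $j(\xi)$ with $j(\rho\xi)$. As $\rho\to0$, these objects converge in normal coordinates to a flat model $M_0$, where $\xi=y-x$. The properties above hold in every $M_\rho$, with $r'<1/\rho$ in (7).

A *regular range* is an interval $0<r_0\le r\le r_1$ with $\rho r_1\le4/5$. On such a range, $k\asymp\kappa$, and $k$ is a smooth function times the indicator of the window. In particular, for each $y$,
$$\int\operatorname*{osc}_{B(y,s)}k_z\,dz\le Cs,\tag{8}$$
and the same holds for $k_zu$. Constants may depend on the range but are uniform in $\rho$.

**Filtrations.** A *filtration at $o$* is a nested sequence of finite partitions $\mathcal P_0=\{Q\},\mathcal P_1,\dots$ of a set $Q\supset B(o,20)$ in $M_\rho$. The cells of $\mathcal P_m$ have diameter at most $C_02^{-m}$, where $C_0$ depends only on $M$. Write $h_m$ for the $\mu$-conditional expectation of $h$ on $\mathcal P_m$, and $\|\cdot\|_p$ for norms in $L^p(\mu|_Q)$.

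### A.2 Two basic estimates

The first estimate expresses that a geodesic leaving $y$ crosses a Lipschitz graph only once.

**Lemma 7.** *Let $g$ be 1-Lipschitz, with values in a regular range on a bounded open set $U$. For every $y$ and all small $\epsilon$,*
$$\int_U\mathbf 1\{|N(x,y)-g(x)|\le\epsilon\}\,\Big|1+\frac{dg(\log_xy)}{g(x)}\Big|\,dx\le C\epsilon.$$

*Proof.* Extend $g$ to a 1-Lipschitz function on the whole space. Replacing the denominator by $N(x,y)$ changes the integral by $O(\epsilon)$. Use polar coordinates $x=\exp_y(sw)$ with $\|w\|=1$, in which the volume element is bounded. Along each ray, $s-g(x)$ is nondecreasing, with derivative $1+dg(\log_xy)/s$. So each ray contributes at most $2\epsilon$. ∎

**Lemma 8.** *Suppose $\|h_m\|_2^2\le\beta2^{m/2}$ for all $m$. Let $q_\omega\ge0$ be bounded lower semicontinuous functions supported in $Q$, indexed by a measure space. Let $\delta\le1$, and suppose that for all $y$ and $0<s\le\delta$,*
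$$\int q_\omega(y)\,d\omega\le C\delta,\qquad\int\Big(q_\omega(y)-\inf_{B(y,s)}q_\omega\Big)d\omega\le Cs.$$
*Then $\int\sigma(q_\omega)^2/\mu(q_\omega)\,d\omega\le C'\beta\delta^{1/2}$.*

*Proof.* Let $q^m$ be the cellwise infimum of $q=q_\omega$ on $\mathcal P_m$, with $q^{-1}=0$. Then $q^m\uparrow q$, so $\sigma(q)=\sum_m\mu((q^m-q^{m-1})h_m)$. By Cauchy–Schwarz,
$$\sigma(q)^2/\mu(q)\le\sum_m\mu\big((q^m-q^{m-1})h_m^2\big).$$
The hypotheses give $\int(q^m-q^{m-1})\,d\omega\le C\min(\delta,2^{-m})$. Finally, $\sum_m2^{m/2}\min(\delta,2^{-m})\le C\delta^{1/2}$. ∎

### A.3 Zero covariance forces a constant ratio

In our limits, $\sigma$ will at first be only a distribution.

**Lemma 9.** *Let $B=B(\bar x,R)$ in $M_\rho$, with $\rho\ge0$ and $\rho R\le3/4$. Put*
$$\mathcal D=\{(x,r):r>0,\ N(x,\bar x)+r<R\}.$$
*Let $\mu$ be a Radon measure on $B$. Let $\sigma_m\ll\mu$ be signed measures converging to a distribution $\sigma$. Suppose that, on compact subsets of $B$ and $\mathcal D$ respectively,*
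$$|\sigma_m|\text{ has mass }O(2^{m/4}),\qquad\|J^{\sigma_m}-J^\sigma\|_{L^1}=O(2^{-3m/4}),$$
*where $J^\sigma$ denotes the limit of $J^{\sigma_m}$. If $J^\sigma=HJ$ on $\mathcal D$ for a function $H$, then $\sigma$ is a constant multiple of $\mu$.*

*Proof.* Assume $\mu\neq0$, since otherwise $\sigma=0$. Fix $a\in\mathbb R$ and put $J^\pm=(H-a)_\pm J$. We show that these fields are divergence-free, and deduce that $\sigma-a\mu$ has a sign. For small $\epsilon$, choose $m$ with $2^{-m}\asymp\epsilon^2$.

*Step 1: where $P>0$.* Work on a compact subset of the open set $\{P>0\}$, in volume-preserving coordinates. There,
$$\ell_e(J)\ge\mu\big(k_z(1-\|u\|)\big)\ge c_1>0\quad\text{for every }e.$$
Put $H^m=P^{\sigma_m}/P$ and $E=J^{\sigma_m}-H^mJ$. Then $|H^m|\le C\epsilon^{-1/2}$, and both $H^m-H$ and $E$ are $O(\epsilon^{3/2})$ in $L^1$.

Let $\Delta f=f(z')-f(z)$ for a fixed shift $z'=z+\zeta$ with $|\zeta|\le\epsilon$. Let $\Gamma_z=\{y:|N(x,y)-r|\le C\epsilon\}$. Only endpoints in $\Gamma_z$ can enter or leave the window, so
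$$|\Delta J|\le C\epsilon+C\mu(\Gamma_z).\tag{9}$$
Apply $\ell_e$ to the identity
$$(\Delta H^m)J(z)=\Delta J^{\sigma_m}-H^m(z')\Delta J-\Delta E.$$
With $\varpi=|\sigma_m|+\epsilon^{-1/2}\mu$, which has local mass $O(\epsilon^{-1/2})$, we get for every $e\in K_x^\circ$
$$|\Delta H^m|\le C\Big(\epsilon^{1/2}+\int_{\Gamma_z}|1+e(u(z,y'))|\,\varpi(dy')+|\Delta E|\Big).\tag{10}$$
Taking $e=0$ gives $\int|\Delta H^m|\,dz\le C\epsilon^{1/2}$.

Next fix $y$ and take $e=d_xN(x,y)$. Apply Lemma 7 to each graph $g=N(\cdot,y)+s$ with $|s|\le C\epsilon$. For every $y'$, this gives
$$\int\mathbf 1\{y,y'\in\Gamma_z\}\,|1+e(u(z,y'))|\,dz\le C\epsilon^2.$$
By (10), $\int\mathbf 1\{y\in\Gamma_z\}|\Delta H^m|\,dz\le C\epsilon^{3/2}$. Integrate against $\mu(dy)$, use (9), and replace $H^m$ by $H$. We obtain
$$\int|\Delta H|\,|\Delta J|\,dz\le C\epsilon^{3/2}.$$

Let $\varphi_\epsilon$ be a mollifier at scale $\epsilon$. Both $J$ and $HJ$ are divergence-free, so
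$$J\cdot\nabla(H*\varphi_\epsilon)(z)=-\int(H(z')-H(z))\,(J(z')-J(z))\cdot\nabla\varphi_\epsilon(z-z')\,dz'.$$
This is $O(\epsilon^{1/2})$ in $L^1$. The chain rule for $H*\varphi_\epsilon$ then gives $\operatorname{div}J^\pm=0$ on $\{P>0\}$.

*Step 2: the boundary of $\{P>0\}$.* This set is $\{r>g(x)\}$, where $g=N(\cdot,\operatorname{supp}\mu)$. Multiply a test function by $\min(1,(r-g-\epsilon)_+/\epsilon)$. The resulting error is at most
$$\frac C\epsilon\int_{\epsilon<r-g<2\epsilon}|\ell_{dg}(J^\sigma-aJ)|\,dz,$$
taken over a compact set. Replacing $\sigma$ by $\sigma_m$ costs $O(\epsilon^{1/2})$. In this strip, every $y\in\operatorname{supp}\mu$ in the window has $|N(x,y)-r|\le2\epsilon$. Lemma 7, applied to the shifts of $g$, bounds what remains by $C\epsilon^{-1}\epsilon^2\epsilon^{-1/2}$. Thus $\operatorname{div}J^\pm=0$ on all of $\mathcal D$.

*Step 3: no cancellation.* Consider any divergence-free field $\varrho(\partial_r-w)$ on $\mathcal D$ with $\varrho\ge0$ and $\|w\|\le1$. Let $R'<R$. Testing against $(R'-N(x,\bar x)+r)_+$ for small $r$ shows that $\varrho(\cdot,r)$ has locally bounded mass as $r\to0$. By the equation, it then converges to a Radon measure, its *trace*. Testing against $(R'-N(x,\bar x)-r)_+$ shows that the field vanishes if its trace does.

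Let $\tau^\pm$ be the traces of $J^\pm$. For smooth $f$, the function
$$y\mapsto\int f(x)k_z(y)\,dx=\mathbb Ef(\exp_y(rW))$$
is smooth and tends to $f$ in $C^\infty$ as $r\to0$. Here $W$ has a fixed law in a smooth frame supplied by isometries. The analogous averages with $k_zu$ are also smooth. It follows that $\sigma-a\mu=\tau^+-\tau^-$ and $J^\sigma-aJ=J^{\tau^+}-J^{\tau^-}$. Hence
$$\tilde J:=J^{\tau^+}-J^+=J^{\tau^-}-J^-.$$
At each point one of $J^\pm$ vanishes, so $\tilde J$ equals $J^{\tau^+}$ or $J^{\tau^-}$. It therefore has the form just considered, and its trace is zero. So $\tilde J=0$, and almost no window is charged by both $\tau^+$ and $\tau^-$. Windows exhaust $B$, so one of these measures vanishes.

Thus $\sigma-a\mu$ has a sign for every $a$. Choose a test function $f\ge0$ with $\mu(f)>0$. Letting $a$ approach $\sigma(f)/\mu(f)$ from either side proves the lemma. ∎

### A.4 The inequality at one scale

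Write $h_\phi=\mu(\phi h)/\mu(\phi)$, and fix $\rho_0>0$.

**Lemma 10.** *For every $\eta>0$ there is $C_\eta$ with the following property. Let $\rho=\rho_02^{-i}$ with $i\ge0$, and take a filtration at $o\in M_\rho$. Let $\phi,\phi'$ be $C_0$-Lipschitz, with values in $[0,1]$ and support in $B(o,1/2)$. For every finite $\mu$ and bounded $h$,*
$$\min(\mu(\phi),\mu(\phi'))\,(h_\phi-h_{\phi'})^2\le\eta\sum_m2^{-m/2}\|h_m-h_0\|_2^2+C_\eta\,\mathcal Q\big(B(o,10)\times[C_\eta^{-1},10]\big).$$

*Proof.* Suppose there is a counterexample with $C_\eta=n$ for each $n$, and index its objects by $n$. Subtract $h_0$ from $h$, and rescale $h$ and $\mu$. We may then assume
$$\min(\mu_n(\phi_n),\mu_n(\phi_n'))=1,\qquad|h_{\phi_n}-h_{\phi'_n}|=1,\qquad\|h_{n,m}\|_2^2\le\eta^{-1}2^{m/2},$$
and that $\mathcal Q_n(B(o,10)\times[1/n,10])\le1/n$. By homogeneity $o$ is fixed. We pass to subsequences freely, so that $\rho_n$ is constant or tends to zero. In the latter case we use normal coordinates at $o$.

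*Step 1: limits.* Arrange that $\mu_n(O)$ converges in $[0,\infty]$ for each $O$ in a countable base of $B(o,20)$. Let $F$ be the relatively closed set of points all of whose neighbourhoods have mass tending to infinity. Off $F$, we may assume $\mu_n\to\mu$ and $\sigma_{n,m}:=h_{n,m}\mu_n\to\sigma_m$ vaguely. Since
$$|\sigma_{n,m}|(S)\le C2^{m/4}\mu_n(S)^{1/2}\quad\text{for all }S,$$
we have $\sigma_m\ll\mu$, with local mass $O(2^{m/4})$.

The measure $\sigma_{n,m+1}-\sigma_{n,m}$ has zero mass on each cell of level $m$. For Lipschitz $f$ supported in a fixed compact set off $F$, and large $m$, it follows that
$$|(\sigma_n-\sigma_{n,m})(f)|\le C2^{-3m/4}\operatorname{Lip}f.$$
So $\sigma_n$ converges to $\sigma=\lim_m\sigma_m$, uniformly over such $f$ with bounded Lipschitz constant.

Now consider a compact set of $z$ in a regular range whose closed windows lie in $B(o,10)\setminus F$. By (8), $\|J^{\sigma_n}-J^{\sigma_{n,m}}\|_{L^1}\le C2^{-3m/4}$. For almost every $z$, the boundary of the window is $\mu$-null. So $J_n\to J$ and $J^{\sigma_{n,m}}\to J^{\sigma_m}$, boundedly and almost everywhere. Therefore $J^{\sigma_n}\to J^\sigma$ in $L^1$.

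We also have $J^{\sigma_n}-H_nJ_n=-P_nc_n\to0$ in $L^1$, and $J^\sigma=0$ where $P=0$. Hence $J^\sigma=HJ$. By Lemma 9:

$(*)$ *On each ball in $B(o,10)\setminus F$ of radius $R\le4$ with $\rho R\le3/4$, $\sigma$ is a constant multiple of $\mu$.*

*Step 2: if $F$ misses $B(o,4)$.* Two points of $B(o,1)$ at distance $s$ lie in the ball of radius $2s/3$ about their midpoint. Since $\rho s\le1$, statement $(*)$ applies to this ball. Thus $\sigma=\alpha\mu$ on $B(o,1)$ for a single constant $\alpha$. Both $h_{\phi_n}$ and $h_{\phi_n'}$ tend to $\alpha$, which is a contradiction.

*Step 3: if $F$ meets $B(o,4)$, then $\sigma=0$ on $B(o,1)\setminus F$.* Take $y_0\in\operatorname{supp}\mu$ in this set. Put $g=N(\cdot,F)$ and $s_0=g(y_0)$, so that $s_0<5$ and $\rho s_0\le1$. Let $\bar x$ lie one third of the way from $y_0$ to a nearest point of $F$. Put $U=B(\bar x,s_0/100)$ and $U^+=B(\bar x,s_0/50)$. For $x\in U^+$,
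$$N(x,y_0)<0.36\,s_0,\qquad0.64\,s_0<g(x)<0.69\,s_0.$$
By $(*)$, $\sigma=\alpha\mu$ on all the balls $B(x,g(x))$. The constant is the same for each, since each contains $y_0$. Suppose $\alpha\ne0$. We work in the regular range $[r_0,r_1]=[s_0/2,3s_0/4]$.

*A thin slab.* Define
$$T_n(x,r)=\int_0^r\mu_n(\kappa_{(x,s)})\,ds.$$
This function is Lipschitz, and $\partial_rT_n\asymp P_n$ on our range. For $r<g(x)$ it converges to the corresponding function $T$ for $\mu$. For each $\delta>0$ it tends to infinity at $r=g(x)+\delta$, uniformly on $U^+$.

Lemma 8 and (8) give $\int H_n^2P_n\,dz\le C$ over $U\times[r_0,r_1]$. By Fatou's lemma,
$$\alpha^2\int_U\int_{r_0}^{g(x)}P\,dr\,dx<\infty.$$
So $T(x,g(x))$ is finite for almost every $x\in U$. Choose $a_1$ larger than all values of $T_n(\cdot,r_0)$ on $U^+$, and such that $U'=\{x\in U:T(x,g(x))<a_1\}$ has positive volume. Put
$$\Sigma_n=\{(x,r):x\in U',\ a_1\le T_n(x,r)\le2a_1\},\qquad d\omega_n=\partial_rT_n\,dz.$$
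Then $\omega_n(\Sigma_n)=a_1|U'|$. Each vertical section of $\Sigma_n$ shrinks to $g(x)$, so $|\Sigma_n|\to0$. Lemma 8 with $\delta=|\Sigma_n|$ gives $\int H_n^2\,d\omega_n\to0$. Since $\mathcal Q_n\to0$, equation (4) gives
$$\int_{\Sigma_n}\sup_eH_{n,e}^2\,d\omega_n\to0.\tag{11}$$
We will contradict this with a particular choice of $e$.

*The denominator of $H_e$.* By (7), each level set $\{T_n=a\}$ is the graph of a 1-Lipschitz function $g_a$ on $U^+$. In the coordinates $(x,a)$ we have $d\omega_n=dx\,da$. Take $e=dg_a$, so that $dT_n=(\partial_rT_n)\ell_e$, and write $q_z=q_{z,e}$.

Let $\chi\ge0$ be a Lipschitz cutoff supported in $U^+$ and equal to one on $U$. Test $\operatorname{div}J_n=0$ on $\{r\ge r_0\}$ against $\chi(x)\min(a_1,(2a_1-T_n)_+)$. This yields
$$\int_{\Sigma_n}\mu_n(q_z)\,d\omega_n\le Ca_1\int_{U^+}P_n(x,r_0)\,dx+Ca_1\int_{x\in U^+,\ r\ge r_0,\ T_n\le2a_1}P_n\,dz\le C.\tag{12}$$

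*The numerator of $H_e$.* For small $\delta$, split $q_z=q_z^{\rm out}+q_z^{\rm in}$, where
$$q_z^{\rm out}(y)=q_z(y)\min\Big(1,\Big(2-\frac{r-N(x,y)}\delta\Big)_+\Big).$$
The outer part is supported where $0<r-N(x,y)<2\delta$. For $s\le\delta$, it exceeds its infimum over $B(y,s)$ by at most
$$Cs+C|1+e(u)|\Big(\mathbf 1\{|r-N|\le s\}+\frac s\delta\mathbf 1\{|r-N|\le2\delta\}\Big).$$
Lemma 7, applied to each $g_a$, shows that $q^{\rm out}$ satisfies the hypotheses of Lemma 8 for the measure $\omega_n$. Together with (12) and Cauchy–Schwarz, this gives
$$\int_{\Sigma_n}|\sigma_n(q_z^{\rm out})|\,d\omega_n\le C\delta^{1/4},$$
with $C$ independent of $n$ and $\delta$.

For fixed $\delta$, the inner parts are uniformly Lipschitz. For large $n$ they are supported in $B(x,g(x)-\delta/2)$. Hence $\sigma_n(q_z^{\rm in})-\alpha\mu(q_z^{\rm in})\to0$ uniformly on $\Sigma_n$. They are also bounded below on $B(y_0,s_0/100)$, so $\mu(q_z^{\rm in})\ge c_2>0$, independently of $\delta$.

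Choose $\delta$ small and then $n$ large. By Markov's inequality, $|\sigma_n(q_z)|\ge|\alpha|c_2/2$ on at least half of the $\omega_n$-mass of $\Sigma_n$. By (12), $\mu_n(q_z)\le C$ on at least three quarters of it. So $|H_{n,e}|$ is bounded below on at least a quarter, contradicting (11). Therefore $\alpha=0$. As $\sigma$ also vanishes off $\operatorname{supp}\mu$, the claim follows.

*Step 4: conclusion when $F$ meets $B(o,4)$.* Lemma 8 gives $h_{\phi_n}^2\le C/\mu_n(\phi_n)$. So $h_{\phi_n}\to0$ if $\mu_n(\phi_n)\to\infty$.

Otherwise we may assume that $\mu_n(\phi_n)$ is bounded and that $\phi_n$ converges uniformly. The limit must vanish on $F$, so Step 3 gives $\sigma_n((\phi_n-\delta)_+)\to0$. Lemma 8 gives $|\sigma_n(\min(\phi_n,\delta))|\le C\delta^{1/4}$. Again $h_{\phi_n}\to0$. The same argument applies to $\phi_n'$, which contradicts $|h_{\phi_n}-h_{\phi_n'}|=1$. ∎

### A.5 The lower bound

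Embed $M$ smoothly in $(0,1)^{d'}$. Euclidean distance is then comparable to $N$. For $i\ge0$ and $a\in\mathbb Z^{d'}$, consider the hat functions
$$\phi_{i,a}(y)=\prod_l(1-|2^iy_l-a_l|)_+.$$
They form a partition of unity at each level. They satisfy $\phi_{i,a}=\sum_{a'}w_{aa'}\phi_{i+1,a'}$, where $w_{aa'}=\prod_l(1-|a'_l-2a_l|/2)_+$ and $\sum_aw_{aa'}=1$.

Put $I_i=\sum_a\mu(\phi_{i,a})h_{\phi_{i,a}}^2$. Then $I_i\to\mu(h^2)$: this is clear for continuous $h$, and extends by density because $I_i$ is a quadratic form bounded by $\mu(h^2)$. Moreover,
$$I_{i+1}-I_i=\sum_{a,a'}w_{aa'}\,\mu(\phi_{i+1,a'})\,(h_{\phi_{i+1,a'}}-h_{\phi_{i,a}})^2.$$
For each $a$, the sum over $a'$ can only increase if we replace the parent's mean by that of its child of largest $\mu$-mass. Treating $I_0-\mu(h)^2$ in the same way, we get
$$\operatorname{Var}_\mu h\le C\sum_i\sum_{|a-a'|_\infty\le2}\min(\mu(\phi_{i,a}),\mu(\phi_{i,a'}))\,(h_{\phi_{i,a}}-h_{\phi_{i,a'}})^2.\tag{13}$$

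For each nonzero term, choose $o\in M$ in the support of one of the two hats. If $\rho_0$ is large enough, both are supported in $B(o,1/2)$ in $M_\rho$, where $\rho=\rho_02^{-i}$.

There are $3^{d'}$ dyadic systems such that every Euclidean ball lies in a cube of comparable size from one of them (see Lerner and Nazarov, 2019). Choose such a cube $Q$ containing $B(o,20)$. Its descendants give a filtration at $o$, and each cube is chosen a bounded number of times. Martingale differences in one system are orthogonal, so
$$\sum_Q\|h_{m+1}-h_m\|_{L^2(\mu|_Q)}^2\le C\operatorname{Var}_\mu h\quad\text{for each }m.\tag{14}$$
The space-time boxes in Lemma 10 have overlap bounded in terms of $\eta$. Summing that lemma in (13) gives
$$\operatorname{Var}_\mu h\le C\eta\sum_mm2^{-m/2}\operatorname{Var}_\mu h+C_\eta'\,\mathcal Q_\mu(h).$$
For small $\eta$, the first term is absorbed into the left side. ∎

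### A.6 The upper bound

Work in $M_\rho$ with $\rho=2^{-i}$, on the box $\Omega=B(o,1)\times[\frac12,1]$ with measure $P\,dz$. Take a filtration at $o$, and put
$$\mathcal Mf=\sup_e\frac{|\mu(fq_{z,e})|}{\mu(q_{z,e})}.$$
By (4), $\|c\|_\theta\le2\mathcal M(h-h_0)$.

**A bound at each scale.** Let $S(x,r)=\int_{1/2}^rP(x,s)\,ds$. By (5),
$$S\le C\mu\big(k_z(1-\|u\|)\big)\le C\mu(q_{z,e}).$$
Consequently,
$$\mathcal Mf\le\min\big(\|f\|_\infty,\ C\|f\|_1/S\big),\qquad\int_{\Omega\cap\{S\le a\}}P\,dz\le Ca.\tag{15}$$
So $\mathcal M$ is of weak type $(1,1)$. By Marcinkiewicz interpolation, it is bounded on $L^2$.

**Decay at finer scales.** Let $\rho\le1/100$. Suppose $f$ has mean zero on each cell of level $m$. Put $\epsilon=C_02^{-m}$ and $\delta=\epsilon^{1/4}$, and assume these are small. We claim that
$$\int_{\mathcal Mf>\lambda}P\,dz\le C\delta\|f\|_1/\lambda.\tag{16}$$
By scaling $f$ and $\mu$, assume $\lambda=\|f\|_1=1$. Put $\tau=|f|\mu$ and $\Gamma_z=\{y:|N(x,y)-r|\le\epsilon\}$. Cancellation on each cell gives
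$$|\mu(fq_{z,e})|\le C_1\delta+C_1\tau\big(\Gamma_z\cap\{1+e(u)>\delta\}\big).$$
By (15), we may discard the set $\{S\le C_2\delta\}$, with $C_2$ so large that $\mu(q_{z,e})\ge2C_1\delta$ elsewhere. At every remaining $z$ with $\mathcal Mf>1$, some $e$ then satisfies
$$\mu(q_{z,e})\le C,\qquad\tau\big(\Gamma_z\cap\{1+e(u)>\delta\}\big)\ge\delta.$$
Let $E_y$ be the set of $z\in\Omega$ such that $y\in\Gamma_z$ and some $e$ has both $\mu(q_{z,e})\le C$ and $1+e(u(z,y))>\delta$. By Fubini, the left side of (16) is at most $C\delta+\delta^{-1}\sup_y\int_{E_y}P\,dz$. It therefore suffices to show
$$\int_{E_y}P\,dz\le C\epsilon\delta^{-2}.\tag{17}$$

Cover $E_y$ by the curves $z(s)=(\exp_y(sw),s+s')$, with $\|w\|=1$ and $|s'|\le\epsilon$. This parametrization has bounded Jacobian. Fix one curve and a point $z(s_1)\in E_y$, with its covector $e$. By (7), the windows increase along the curve, and
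$$\int_{s\le s_1,\ r\ge1/2}P(z(s))\,ds\le C\int k_{z(s_1)}(y')\,t(y')\,\mu(dy').$$
Here $t(y')\le1$ is the length of the final interval of $s\le s_1$ during which $r\ge1/2$ and $y'$ is in the window.

Transport $e$ in parallel along the curve. On that interval, put $\xi=\log_{x(s)}y'$ and $G(s)=r+e(\xi)\ge0$. By (6),
$$G'=1-e(\dot x)+e(Z\xi).$$
Since $\dot x$ points directly away from $y$, we have $1-e(\dot x)\ge\delta-C\epsilon\ge\delta/2$. The function $s''\mapsto r+e(e^{s''Z}\xi)$ is nonnegative and has bounded second derivative, so $|e(Z\xi)|\le C\sqrt G$. Thus $G'\ge\delta/4$ whenever $G\le c_3\delta^2$, for a small constant $c_3$. It follows that $G(s_1)\ge c_4\delta^2t(y')$.

Since $G(s_1)=r(1+e(u(z(s_1),y')))$, the last integral is at most $C\delta^{-2}\mu(q_{z(s_1),e})\le C\delta^{-2}$. Taking the supremum over $s_1$ and integrating over $(w,s')$ proves (17), and hence (16).

**Summation.** Interpolate (16) with the $L^\infty$ bound for the sublinear operator $h\mapsto\mathcal M(h-h_m)$. Applying the result to $h_{m+1}-h_m$ gives
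$$\|\mathcal M(h_{m+1}-h_m)\|_{L^2(\Omega,P)}\le C2^{-m/8}\|h_{m+1}-h_m\|_2.$$
For bounded $m$ this follows directly from (15). By Cauchy–Schwarz,
$$\mathcal Q(\Omega)\le C\sum_m2^{-m/8}\|h_{m+1}-h_m\|_2^2.$$
At each scale, take the centres $o$ from a maximal 1-separated set in $M_\rho$. Choose the filtrations as in Section A.5, and sum using (14). The finitely many boxes with $\rho>1/100$ are covered by (15). Thus $\mathcal Q_\mu(h)\le C\operatorname{Var}_\mu h$, which completes the proof of Theorem 3. ∎

## B Remaining proofs

### B.1 Proof of Corollary 2

Put $b_\mu=C\,\mathcal E(\mu,v)$. The sets $\{\nu:\mathrm{KL}(\mu\|\nu)\le b_\mu+\epsilon\}$ are weakly compact. It suffices to show that, for each $\epsilon>0$, any finitely many of them intersect.

Suppose this fails for $\mu_1,\dots,\mu_n$, with all $b_i=b_{\mu_i}$ finite. Consider the vectors in $\mathbb R^n$ that dominate $(\mathrm{KL}(\mu_i\|\nu)-b_i-\epsilon)_i$ for some $\nu$. They form a nonempty, convex, upward closed set that misses zero. By separation, there are probability weights $p_i$ such that
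$$\sum_ip_i\,\mathrm{KL}(\mu_i\|\nu)\ge\sum_ip_ib_i+\epsilon$$
whenever all these divergences are finite.

Let $\bar\mu=\sum_ip_i\mu_i$. Take $\nu=(1-s)\bar\mu+\frac sn\sum_i\mu_i$ and let $s\to0$. The inequality then holds for $\nu=\bar\mu$. But Theorem 1 and compatibility give
$$\sum_ip_i\,\mathrm{KL}(\mu_i\|\bar\mu)\le C\sum_ip_i\,\mathcal E(\mu_i,u^{\bar\mu})\le C\sum_ip_i\,\mathcal E(\mu_i,v)=\sum_ip_ib_i,$$
a contradiction. The last assertion follows from $\mathcal E(\nu,u^\nu)=0$. ∎

### B.2 Proof of Theorem 4

Choose $y_0\neq y_1$ such that $N_0=N(x,y_0)$ and $N_1=N(x,y_1)$ differ for almost every $x$. By Fubini, almost every pair has this property. Let $\mu$ and $\nu$ give mass $\epsilon$ and $2\epsilon$ to $y_1$, and the rest to $y_0$. Then $\mathrm{KL}(\mu\|\nu)\sim(1-\log2)\epsilon$.

Each $h_s$ is a constant plus a bounded multiple of $\mathbf 1_{\{y_1\}}$. By (3), it suffices to show that, for the measure $\delta_{y_0}+\epsilon\delta_{y_1}$ and $h=\mathbf 1_{\{y_1\}}$,
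$$\int\nabla^2\Phi(\theta)[c,c]\,P\,dz/r=o(\epsilon).$$

The covariance vanishes unless $r>r_0:=N(y_0,y_1)/2$. Substitute $a=\epsilon^{-1}\int_{r_0}^rP\,ds$, so that $P\,dr=\epsilon\,da$. By condition 1 and the argument for (15), the integrand is at most $C\min(1,a^{-2})$. By dominated convergence, it is enough to show that it tends to zero for almost every $(x,a)$.

Let $r_\epsilon$ be the radius corresponding to $a$, and assume $N_0<1$. Then $\limsup r_\epsilon\le\max(N_0,r_0)$. If $N_1>N_0$, then $N_1>r_0$, so $c=0$ for small $\epsilon$.

Suppose $N_1<N_0$, and put $a_0=\int_{r_0}^{N_0}k_z(y_1)\,dr$. If $a<a_0$, the window misses $y_0$ and $c=0$. If $a>a_0$, then $r_\epsilon\downarrow N_0$ and
$$\int_{N_0}^{r_\epsilon}k_z(y_0)\,dr\sim(a-a_0)\epsilon.$$
By (5), $k_{(x,r_\epsilon)}(y_0)/\epsilon\to\infty$. So the posterior probability $p$ of $y_1$ tends to zero, and $\|\theta\|\to1$. Also $|c|\le Cp$ and $1-\|\theta\|\ge p(1-N_1/N_0)$. Condition 2 now shows that the integrand tends to zero. ∎

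### B.3 Proof of Proposition 5

Let $f$ be the member of the family with mean $v$ and covariance $V$. For $e\in K^\circ$, the variable $1+e(u)$ is nonnegative and log-concave. Its variance is therefore at most its squared mean (Barlow and Proschan, 1975). Hence
$$V^{-1}[c,c]\ge\frac{e(c)^2}{V[e,e]}\ge\frac{e(c)^2}{(1+e(v))^2},$$
which is the lower bound in (1).

For the upper bound, suppose $\|c\|_v<1$, and choose the sign of $c$ so that $\langle\eta,c\rangle\ge0$. Then $f(v+c/2)\ge c_0f(v)$. A log-concave density with mean zero and identity covariance is at least $c_d>0$ at the origin (Lovász and Vempala, 2007). It is also bounded by $C_de^{-c_d|x|}$ (Kim and Samworth, 2016). Applying these facts in isotropic coordinates gives $V^{-1}[c,c]\le C(d,c_0)$.

In velocity coordinates, the likelihood of Ng et al. has carrier $\gamma(u)=e^{-|u|^2/2}j(ru)$ on $K/r$. Let $S_\xi$ be the symmetric dilation of $L_\xi$. It is linear in $\xi$, with eigenvalues $\pm\Lambda_i$ and zero. Since $\log(\sin s/s)$ is concave on $(-\pi,\pi)$, the function
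$$\log j(\xi)=\tfrac12\operatorname{tr}\log\frac{\sin\pi S_\xi}{\pi S_\xi}$$
is concave on the interior of $K$. Moreover, $j(\xi)\asymp\det(I-S_\xi)$ and $I-S_{(\xi+\xi')/2}\succeq\frac12(I-S_\xi)$. So $\gamma$ satisfies our hypotheses on $K/r$, uniformly for $r$ bounded below.

The local norm of $K/r$ is at most that of $K$. For $v\in K$, it is also at most $\|c\|/t$. These two facts give conditions 1 and 2 of Theorem 4. After restriction to $K$, the hypotheses hold uniformly in $t$, so the restricted likelihood gives a barrier. ∎

### B.4 Proof of Proposition 6

Put $\varrho_\pm=\frac12\mu(k_z(1\pm u/\pi))$, so that $\varrho_++\varrho_-=P$. Explicitly,
$$\varrho_+=\frac1{4\pi^2r^2}\int_{x-\pi r}^{x+\pi r}(y-x+\pi r)\,\mu(dy),$$
and $\varrho_-$ is its reflection. Differentiating with one end of the window fixed gives the telegraph system
$$(\partial_r\mp\pi\partial_x)\varrho_\pm=(\varrho_\mp-\varrho_\pm)/r.$$
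The same system holds for $\sigma=h\mu$, with densities $H_\pm\varrho_\pm$, where $H_\pm=H\pm c/(\pi\pm\theta)$. Let $I(r)=\sum_\pm\int H_\pm^2\varrho_\pm\,dx$. The chain rule along the characteristics gives
$$I'(r)=-\frac1r\int(H_+-H_-)^2P\,dx=-\frac1r\int\frac{4\pi^2c^2}{(\pi^2-\theta^2)^2}P\,dx=-\frac1r\int\Phi''(\theta)c^2P\,dx.$$
We have $I(0+)=\mu(h^2)$, first for continuous $h$ and then by density. At $r=1$,
$$I(1)=\mu(h)^2+\mathbb E\frac{c^2}{\pi^2-\theta^2}.$$
Therefore
$$\operatorname{Var}_\mu h=\int\Phi''(\theta)c^2P\,\frac{dz}r+\mathbb E\frac{c^2}{\pi^2-\theta^2}\bigg|_{t=0}.$$
The factor $1/(\pi^2-\theta^2)$ is the second derivative in $\theta$ of the negative entropy of a Bernoulli variable with parameter $(\pi+\theta)/2\pi$. Apply this identity to $(\nu_s,h_s)$ and use (2) and (3). As in the proof of Theorem 1, the extension of $u^\nu$ matters only when both sides are infinite. ∎
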